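\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip,a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\FM}{\operatorname{FM}}

\title{Portfolio Optimization under CVaR constraint with a known copula:\\ sample sizes that do not depend on the number of lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of exposures among $d$ lines of business under a Conditional Value-at-Risk (CVaR) constraint. The copula, the convex objective and the concave capital budget are known. Each margin is known only through $N$ observations and a bound on a moment of order $p>2$, $p\ne4$. We use clipped empirical margins and add a safety loading, equal to $\eta$ times a copula-dependent bound on the standard deviation of the portfolio. With high probability, the resulting portfolio satisfies the true constraint and is at least as good as every portfolio that satisfies it with twice the loading. The required $\eta$ tends to zero at a rate that does not depend on $d$. Put $r=\min\{1/2,1-2/p\}$. If the lines are sampled independently of each other, the rate is $N^{-r/2}$ for any copula and $N^{-r}$ for independent lines with variances bounded below, up to logarithms. Both exponents are minimax optimal. If $p=2$, or if the copula is unknown, every method needs $N$ of order at least $d$ in the worst case.
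\end{abstract}

\section{Introduction}

A (re)insurer spreads its exposures over many lines of business in order to earn as much as possible with limited capital. The capital requirement is determined by the tail of the aggregate loss, and data on this tail are scarce. It is therefore important to know how much data the allocation requires, and how this amount grows with the number of lines.

Let $X=(X_1,\dots,X_d)$ be the results of the lines per unit of exposure, let $\mu=\E X$, and let $\gamma\in\R^d$ be the vector of exposures. For $\alpha\in(0,1)$ write $C_\alpha(\gamma)=CVaR_\alpha(-\gamma^TX)$. Given a set $\Gamma$ of admissible exposures and a capital limit $K$, the basic problem is
\begin{equation}\label{eq:basic}
\max_{\gamma\in\Gamma}\ \mu^T\gamma\quad\text{s.t.}\quad C_\alpha(\gamma)\le K .
\end{equation}

Lelong, Maume-Deschamps and Thevenot \cite{LMT} study the Sample Average Approximation (SAA) of such problems, in the formulation of Rockafellar and Uryasev \cite{RU}. For fixed $d$ and $N\to\infty$ joint scenarios, they obtain consistency and a central limit theorem for the optimal value. Finite-sample bounds are known for expectation constraints \cite{WA} and for heavy-tailed CVaR minimization \cite{MMAR}, and they grow with the dimension. Replica calculations \cite{CKM} indicate that empirical CVaR optimization breaks down when $d$ is comparable to $N$. Regularization can remove covering numbers from SAA bounds \cite{SSSS,LT}. Those bounds still involve the squared size of a stochastic gradient, which is of order $d$ in \eqref{eq:basic}.

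Our starting point is a remark in the numerical section of \cite{LMT}. A company usually holds one sample for each line, and the examples there link the lines by a chosen copula. Aggregation of empirical margins through a prescribed dependence structure is standard \cite{IC}, and Mainik \cite{Mainik} proves its convergence for a fixed sum in fixed dimension. For independent coordinates, products of empirical measures have been used for integration \cite{KCJ}, and for optimization with sample bounds that grow with $d$ \cite{GHTZ}. A dimension-free bound is known for a posted-pricing problem with independent buyers \cite{JKMS}. We know of no such result for portfolio optimization under a tail-risk constraint.

We prove that, when the copula is known, \emph{the number of observations per line need not grow with $d$, even logarithmically}. The margins are only required to satisfy a known moment bound of order $p>2$. We replace them by clipped empirical margins and add a small Euclidean loading to the capital. Accuracy is measured relative to a norm $s(\gamma)$ that bounds the standard deviation of the portfolio. This norm is $|\gamma|$ for independent lines and $\sqrt{\lambda_{\max}(R)}\,|\gamma|$ for a Gaussian copula with correlation matrix $R$. For an arbitrary copula one can take $\sqrt d\,|\gamma|$. The expected results $\mu$ are treated as known, and Section~\ref{sec:means} gives the cost of estimating them.

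The result cannot follow from uniform convergence. If $N$ is fixed and $d$ is very large, some lines may look riskless by chance, and an optimizer may concentrate on them. We show that the loading prevents this. Norm penalties for CVaR portfolios are not new \cite{SK,GT}, and learning through stability when uniform convergence fails is the theme of \cite{SSSS}. The new step is a comparison with a problem in which the badly estimated lines have been resampled. The primal and dual solutions of that problem are independent of the set of bad lines.

Section~\ref{sec:setting} states the problem and the method. Section~\ref{sec:main} contains the upper bounds (Theorem~\ref{th:main}) and the lower bounds (Theorem~\ref{th:lower}). Section~\ref{sec:examples} treats examples. The remaining proofs are in the Appendix.

\section{Optimization with CVaR constraint and estimated margins}\label{sec:setting}

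\subsection{A general setting}

We write $\tau=1-\alpha$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. Let $Q_i$ be the quantile function of the unexpected loss $Y_i=\mu_i-X_i$. We represent $Y_i=Q_i(U_i)$, where each $U_i$ is uniform on $(0,1)$. The law of $U=(U_1,\dots,U_d)$ is the copula. It is known, whereas $Q=(Q_1,\dots,Q_d)$ is not.

Let $q=(q_1,\dots,q_d)$ be a family of centred, square-integrable quantile functions, and put $S=\sum_i\gamma_iq_i(U_i)$. We use the two usual representations of the CVaR \cite{RU,SDR}:
\begin{equation}\label{eq:cvar}
D_q(\gamma):=CVaR_\alpha(S)=\min_{\zeta\in\R}\big\{\zeta+\tau^{-1}\E(S-\zeta)^+\big\}=\max_{Z\in\mathcal Z}\E(ZS),
\end{equation}
where $\mathcal Z=\{Z:0\le Z\le1/\tau,\ \E Z=1\}$. Set $D=D_Q$, so that $C_\alpha(\gamma)=D(\gamma)-\mu^T\gamma$. We assume the following.

\begin{itemize}
\item[(P1)] $\E|X_i|^p\le1$ for all $i$, where $p>2$ and $p\neq4$.
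\item[(P2)] Known weights $A_1,\dots,A_d>0$ satisfy, for all centred $g_1,\dots,g_d\in L^2(0,1)$,
\[
\Var\Big(\sum_i g_i(U_i)\Big)\le\sum_iA_i\|g_i\|^2 .
\]
\item[(P3)] The set $\Gamma\subset\R^d$ is non-empty, compact and convex. The objective $\ell:\R^d\to\R$ is convex and the budget $b:\R^d\to\R$ is concave. All three are known.
\end{itemize}

Any known bounds on the $p$-th moments reduce to (P1) by a change of units. Atoms are allowed. The value $p=4$ is excluded only to avoid an extra logarithm, and a bound on the fourth moment implies (P1) for every $p\in(2,4)$. Assumption (P2) does not restrict the copula, since $A_i=d$ always works. Better weights are given in Section~\ref{sec:copulas}.

Define
\[
s(\gamma)=\Big(\sum_iA_i\gamma_i^2\Big)^{1/2}.
\]
By (P1) and (P2), the standard deviation of $\gamma^TX$ is at most $s(\gamma)$. For $\varepsilon\ge0$ let
\begin{equation}\label{eq:P}
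v(\varepsilon)=\min\big\{\ell(\gamma):\ \gamma\in\Gamma,\ D(\gamma)+\varepsilon s(\gamma)\le b(\gamma)\big\},
\end{equation}
with $\min\emptyset=+\infty$. The problem to be solved corresponds to $\varepsilon=0$. Problem \eqref{eq:basic} is the case $\ell(\gamma)=-\mu^T\gamma$, $b(\gamma)=K+\mu^T\gamma$. The choice $b=K$ limits the capital held against unexpected losses.

\subsection{Sample Average Approximation of the margins}

For each $i$ we observe $N\ge2$ independent copies of $X_i$. Fix $\beta\in(0,1/2]$ and put
\[
\delta=\frac{\log(N/\beta)}{N},\qquad r=\min\Big\{\frac12,\,1-\frac2p\Big\}.
\]
We assume throughout that $\delta\le1$. Note that $\delta\ge1/N$.

Clip the observations of $-X_i$ to $[-T,T]$, where $T=\delta^{-1/p}$, and subtract the average of the clipped values. Let $\widehat Q_i$ be the empirical quantile function of the resulting numbers. If $\|\widehat Q_i\|>2$, replace $\widehat Q_i$ by $0$. Write $\widehat D=D_{\widehat Q}$. For a loading $\eta>0$, the approximate problem is
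\begin{equation}\label{eq:SAA}
\widehat v=\min\big\{\ell(\gamma):\ \gamma\in\Gamma,\ \widehat F(\gamma)\le0\big\},\qquad \widehat F=\widehat D+\eta s-b .
\end{equation}
A \emph{solution} of \eqref{eq:SAA} is a minimizer that has the smallest value of $\widehat F$ among all minimizers. A solution exists whenever the problem is feasible.

Problem \eqref{eq:SAA} is convex, and the law of $(\widehat Q_i(U_i))_i$ can be simulated without further data. We study the amount of data needed, and regard \eqref{eq:SAA} as solved exactly.

\section{Main results}\label{sec:main}

\subsection{Convergence uniformly in the number of lines}

The rate depends on which of the following additional assumptions hold.

\begin{itemize}
\item[(P4)] The samples of different lines are independent of each other.
\item[(P5)] The $U_i$ are independent, $A_i=1$, and $\Var(X_i)\ge\sigma_0^2>0$ for all $i$.
\end{itemize}

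Assumption (P4) concerns the data and puts no restriction on the copula. It holds when each sample is produced by a separate simulation.

\begin{thm}\label{th:main}
Assume (P1) to (P3). There is a constant $C$, depending only on $p$, and also on $\sigma_0$ in case (c), with the following property. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $\eta\ge C\tau^{-1/2}\beta^{-1/6}\delta^{r/6}$;
\item[(b)] (P4) holds and $\eta\ge C\tau^{-1/2}\delta^{r/2}$;
\item[(c)] (P4) and (P5) hold and $\eta\ge C\tau^{-1}\delta^{r}$.
\end{enumerate}
Then, with probability at least $1-\beta$,
\begin{equation}\label{eq:goal}
\widehat v\le v(2\eta),\quad\text{and every solution $\widehat\gamma$ of \eqref{eq:SAA} satisfies } D(\widehat\gamma)\le b(\widehat\gamma).
\end{equation}
\end{thm}

In particular $v(0)\le\widehat v\le v(2\eta)$. The conditions on $\eta$ do not involve $d$, the weights $A_i$, or the data $\Gamma,\ell,b$. Neither uniqueness of the solution nor Slater's condition is needed. For \eqref{eq:basic} we obtain a relative error bound.

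\begin{cor}\label{cor:relative}
Consider \eqref{eq:basic} with $\mu$ known, $0\in\Gamma$ and $K>0$, and let $\gamma^*$ be optimal. On the event \eqref{eq:goal},
\[
C_\alpha(\widehat\gamma)\le K\qquad\text{and}\qquad \mu^T\widehat\gamma\ge\frac{\mu^T\gamma^*}{1+2\eta\,s(\gamma^*)/K}.
\]
If (P5) holds and $\alpha\ge1/2$, then $s(\gamma^*)\le C'D(\gamma^*)$, where $C'$ depends only on $p$ and $\sigma_0$.
\end{cor}

\begin{proof}
By homogeneity, $\gamma^*/(1+2\eta s(\gamma^*)/K)$ is feasible for $v(2\eta)$. This gives the first claim. For the second, let $S=\gamma^TY$ and take $Z=1+\one_{\{S>0\}}-\PP(S>0)$ in \eqref{eq:cvar}. We get $D(\gamma)\ge\E|S|/2$. The Marcinkiewicz--Zygmund and Jensen inequalities give $\E|S|\ge c\,(\sum_i\gamma_i^2(\E|Y_i|)^2)^{1/2}$. By H\"older's inequality, $\E|Y_i|$ is bounded below in terms of $p$ and $\sigma_0$.
\end{proof}

The proof of Theorem~\ref{th:main} uses four intermediate results. The first concerns a single line. We measure its error in a version of the Fortet--Mourier distance of order two, a standard metric in stochastic programming \cite{RR}. Let $\Phi(x)=x+x|x|/2$. For quantile functions $q,q'$ with distribution functions $F,F'$, put
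\[
\FM(q,q')=\int_\R(1+|x|)\,|F(x)-F'(x)|\,dx=\int_0^1|\Phi(q(u))-\Phi(q'(u))|\,du .
\]
Since $(x-y)^2\le4|\Phi(x)-\Phi(y)|$, we have
\begin{equation}\label{eq:W2}
\|q-q'\|^2\le4\FM(q,q').
\end{equation}

\begin{lemma}\label{lem:line}
Under (P1) there is a constant $C_p$ such that, for every $i$,
\[
\PP\big(\FM(\widehat Q_i,Q_i)>C_p\delta^r\big)\le(\beta/N)^{16}.
\]
\end{lemma}

The proof is in Section~\ref{app:line}. The next two results describe how errors in the margins add up.

\begin{lemma}\label{lem:dual}
Assume (P2). For each $Z\in\mathcal Z$ there is $a\in\R_+^d$ with $|a|\le1$ such that, for all centred $g_i\in L^2(0,1)$,
\begin{equation}\label{eq:dual}
\Big|\E\Big(Z\sum_ig_i(U_i)\Big)\Big|\le\tau^{-1/2}\sum_ia_i\sqrt{A_i}\,\|g_i\| .
\end{equation}
Consequently, any two centred families $q,q'$ satisfy
\begin{equation}\label{eq:agg}
|D_q(\gamma)-D_{q'}(\gamma)|\le\tau^{-1/2}\Big(\sum_iA_i\gamma_i^2\|q_i-q_i'\|^2\Big)^{1/2}.
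\end{equation}
\end{lemma}

\begin{proof}
Let $h_i(U_i)=\E(Z-1\mid U_i)$ and $H=\sum_i\|h_i\|^2/A_i$. By the Cauchy--Schwarz inequality and (P2),
\[
H=\E\Big((Z-1)\sum_i\frac{h_i(U_i)}{A_i}\Big)\le\sqrt{\Var Z}\,\sqrt H .
\]
Hence $H\le\Var Z\le1/\tau$. Take $a_i=\sqrt{\tau/A_i}\,\|h_i\|$. Since $\E(Zg_i(U_i))=\int_0^1h_ig_i$, we obtain \eqref{eq:dual}. Inequality \eqref{eq:agg} follows from \eqref{eq:cvar} and the Cauchy--Schwarz inequality.
\end{proof}

By \eqref{eq:W2} and \eqref{eq:agg}, an error $e$ in each margin changes the capital by at most $2\sqrt{e/\tau}\,s(\gamma)$. For independent lines the square root can be removed.

\begin{prp}\label{prp:indep}
Assume (P1) and (P5). There is a constant $C$, depending only on $p$ and $\sigma_0$, such that for every centred family $q$ and every $\gamma\in\R^d$,
\[
|D_q(\gamma)-D(\gamma)|\le C\tau^{-1}|\gamma|\max_i\FM(q_i,Q_i).
\]
\end{prp}

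\begin{proof}
We use Lindeberg's replacement method, starting with the largest exposure. Discard the zero coordinates and order the others so that $|\gamma_1|\ge\dots\ge|\gamma_d|>0$. Put $Y_i'=q_i(U_i)$ and
\[
W_i=\sum_{j<i}\gamma_jY_j'+\sum_{j>i}\gamma_jY_j,\qquad R_i=\Big(\sum_{j\ge i}\gamma_j^2\Big)^{1/2}.
\]

Let $\mathcal L(W,\lambda)=\sup_x\PP(x\le W\le x+\lambda)$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{Petrov} states that, for independent $\xi_j$ and $0<\lambda_j\le\lambda$,
\[
\mathcal L\Big(\sum_j\xi_j,\lambda\Big)\le C_0\lambda\Big(\sum_j\lambda_j^2\big(1-\mathcal L(\xi_j,\lambda_j)\big)\Big)^{-1/2},
\]
where $C_0$ is absolute. If $\bar X_j$ is an independent copy of $X_j$, H\"older's inequality gives
\[
2\sigma_0^2\le\E(X_j-\bar X_j)^2\le\sigma_0^2+4\big(2-2\mathcal L(Y_j,\sigma_0)\big)^{1-2/p}.
\]
So $1-\mathcal L(Y_j,\sigma_0)$ is bounded below in terms of $p$ and $\sigma_0$. Apply the inequality to $\xi_j=\gamma_jY_j$ for $j>i$, with $\lambda=|\gamma_i|$ and $\lambda_j=\sigma_0|\gamma_j|$; note that $\sigma_0\le1$. Adding independent summands does not increase $\mathcal L$. Since also $\mathcal L\le1$, we get
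\begin{equation}\label{eq:conc}
\mathcal L(W_i,|\gamma_i|)\le C|\gamma_i|/R_i .
\end{equation}

The variables $Y_i$ and $Y_i'$ have the same mean, so
\[
k_i(x):=\E(Y_i'-x)^+-\E(Y_i-x)^+=\E(x-Y_i')^+-\E(x-Y_i)^+ .
\]
Let $F_i,F_i'$ be their distribution functions. Then $|k_i(x)|$ is bounded by both $\int_x^\infty|F_i-F_i'|$ and $\int_{-\infty}^x|F_i-F_i'|$. Using the first bound for $x\ge0$ and the second for $x\le0$, we find
\[
\sum_{m\in\mathbb Z}\ \sup_{[m,m+1]}|k_i|\le\FM(q_i,Q_i).
\]
For every $\zeta$, and for either sign of $\gamma_i$, it follows that
\begin{align*}
\big|\E(W_i+\gamma_iY_i'-\zeta)^+-\E(W_i+\gamma_iY_i-\zeta)^+\big|
&=|\gamma_i|\,\Big|\E\,k_i\Big(\frac{\zeta-W_i}{\gamma_i}\Big)\Big|\\
&\le|\gamma_i|\,\mathcal L(W_i,|\gamma_i|)\,\FM(q_i,Q_i).
\end{align*}
Sum over $i$, and use \eqref{eq:conc} together with
\[
\sum_i\frac{\gamma_i^2}{R_i}\le2\sum_i(R_i-R_{i+1})=2|\gamma| .
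\]
The result now follows from the first representation in \eqref{eq:cvar}.
\end{proof}

These estimates suffice if every margin is well estimated, but a union bound over the lines would cost a factor $\log d$. The next proposition avoids it. It is deterministic, and shows that the errors only need to be small when averaged against four fixed vectors. We write $\rho x=(\rho_ix_i)_i$ for the coordinatewise product, and set
\[
M=4\tau^{-1/2},\qquad \nu=\min\{1,\eta/M\},\qquad\theta=\nu^3/36 .
\]

\begin{prp}\label{prp:four}
Assume (P1) to (P3). Let $\widetilde Q$ be a centred family with $\|\widetilde Q_i\|\le2$, and suppose that $\widetilde D=D_{\widetilde Q}$ satisfies
\begin{equation}\label{eq:ref}
|\widetilde D-D|\le\tfrac12\eta s\quad\text{on }\R^d .
\end{equation}
There are vectors $x^1,\dots,x^4$ in the unit ball of $\R^d$, chosen without reference to $\widehat Q$, with the following property. Put $\rho_i=\|\widehat Q_i-\widetilde Q_i\|/4\in[0,1]$. If $|\rho x^k|\le\theta$ for $k=1,\dots,4$, then \eqref{eq:goal} holds.
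\end{prp}

\begin{proof}
To each portfolio $\gamma$ associate $w=(\sqrt{A_i}\gamma_i)_i$, so that $s(\gamma)=|w|$. Accents and superscripts carry over from $\gamma$ to $w$, and $w/|w|$ means $0$ if $w=0$. By \eqref{eq:agg},
\begin{equation}\label{eq:hat-tilde}
|\widehat D(\gamma)-\widetilde D(\gamma)|\le M|\rho w| .
\end{equation}

\textbf{Step 1: the optimal value.} If $v(2\eta)=+\infty$, take $x^1=0$. Otherwise let $\gamma^\circ$ attain $v(2\eta)$ and take $x^1=w^\circ/|w^\circ|$. Since $M\theta\le\eta/2$, inequalities \eqref{eq:ref} and \eqref{eq:hat-tilde} give
\[
\widehat F(\gamma^\circ)\le D(\gamma^\circ)+2\eta s(\gamma^\circ)-b(\gamma^\circ)\le0 .
\]
Hence $\widehat v\le v(2\eta)$.

\textbf{Step 2: a reference problem.} Let $\widetilde F=\widetilde D+(\eta+M\theta)s-b$. If the constraint $\widetilde F\le0$ can be met on $\Gamma$, let $\widetilde\gamma$ be a solution of \eqref{eq:SAA} with $\widetilde F$ in place of $\widehat F$, and put $\Lambda=\{\gamma\in\Gamma:\ell(\gamma)\le\ell(\widetilde\gamma)\}$. Otherwise let $\widetilde\gamma$ minimize $\widetilde F$ on $\Gamma$, and put $\Lambda=\Gamma$. In both cases $\widetilde\gamma$ minimizes $\widetilde F$ on the convex set $\Lambda$.

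Take $x^2=\widetilde w/|\widetilde w|$. Then \eqref{eq:hat-tilde} gives $\widehat F(\widetilde\gamma)\le\widetilde F(\widetilde\gamma)$. We claim that every solution $\widehat\gamma$ satisfies
\begin{equation}\label{eq:compare}
\widehat\gamma\in\Lambda\qquad\text{and}\qquad\widehat F(\widehat\gamma)\le\widetilde F(\widetilde\gamma).
\end{equation}
This is clear if $\widetilde F(\widetilde\gamma)>0$. If $\widetilde F(\widetilde\gamma)\le0$, then $\widetilde\gamma$ is feasible for \eqref{eq:SAA}, so $\widehat\gamma\in\Lambda$. The inequality is then immediate when $\widetilde F(\widetilde\gamma)=0$. When $\widetilde F(\widetilde\gamma)<0$, the point $\widetilde\gamma$ is a local, hence global, minimizer of $\ell$ on $\Gamma$. It is therefore a minimizer of \eqref{eq:SAA}, and the definition of a solution gives $\widehat F(\widehat\gamma)\le\widehat F(\widetilde\gamma)$. This proves \eqref{eq:compare}.

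\textbf{Step 3: the dual vectors.} The function $\widetilde D$ is the support function of the compact convex set $\{(\E(Z\widetilde Q_i(U_i)))_i:Z\in\mathcal Z\}$. The optimality condition for $\widetilde\gamma$ on $\Lambda$ therefore provides $Z\in\mathcal Z$ and $u\in\R^d$, with $|u|\le1$, such that
\begin{equation}\label{eq:cert}
\widetilde F(\widetilde\gamma)\le\E\Big(Z\sum_i\gamma_i\widetilde Q_i(U_i)\Big)+(\eta+M\theta)\,u^Tw-b(\gamma)\qquad\text{for all }\gamma\in\Lambda .
\end{equation}
Take $x^3=u$, and let $x^4$ be the vector $a$ associated with $Z$ in Lemma~\ref{lem:dual}. By \eqref{eq:dual},
\[
\E\Big(Z\sum_i\widehat\gamma_i\widetilde Q_i(U_i)\Big)\le\widehat D(\widehat\gamma)+M|\rho a|\,|\widehat w|\le\widehat D(\widehat\gamma)+M\theta|\widehat w| .
\]
Apply \eqref{eq:cert} at $\widehat\gamma$ and use \eqref{eq:compare}. The terms $\widehat D(\widehat\gamma)$ and $b(\widehat\gamma)$ cancel, leaving
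\[
\eta|\widehat w|\le\eta\,u^T\widehat w+2M\theta|\widehat w| .
\]

\textbf{Step 4: feasibility.} If $\widehat w\ne0$, the last inequality gives
\[
\Big|\frac{\widehat w}{|\widehat w|}-u\Big|^2\le\frac{4M\theta}{\eta}\le\frac{\nu^2}9 .
\]
Since $\rho_i\le1$ and $|\rho u|\le\theta$, we obtain $|\rho\widehat w|\le(\theta+\nu/3)|\widehat w|\le\nu|\widehat w|/2$. This also holds if $\widehat w=0$. Finally, by \eqref{eq:ref} and \eqref{eq:hat-tilde},
\[
D(\widehat\gamma)\le\widehat D(\widehat\gamma)+\tfrac12(\eta+M\nu)\,s(\widehat\gamma)\le\widehat D(\widehat\gamma)+\eta s(\widehat\gamma)\le b(\widehat\gamma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The set of data for which \eqref{eq:goal} fails is analytic, so it is measurable after completion.

\textbf{Case (a).} If $\eta\ge M$, then $|\widehat D-D|\le\eta s$ by \eqref{eq:agg}, and \eqref{eq:goal} always holds. Otherwise apply Proposition~\ref{prp:four} with $\widetilde Q=Q$. The four vectors are deterministic. Lemma~\ref{lem:line} and \eqref{eq:W2} give $\E\rho_i^2\le(C_p+1)\delta^r$. By Markov's inequality, the probability of failure is at most
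\[
4(C_p+1)\delta^r\theta^{-2}=4\cdot36^2\,(C_p+1)\,\delta^r(M/\eta)^6 .
\]
This is at most $\beta$ if $C$ is large enough.

\textbf{Cases (b) and (c).} Call a sample of line $i$ \emph{good} if its estimate satisfies $\FM(\widehat Q_i,Q_i)\le C_p\delta^r$, and \emph{bad} otherwise. For each $i$, draw a sample $\widetilde\omega_i$ conditioned to be good and an unconditioned sample $\omega_i'$, with all $2d$ samples independent. Set
\[
\omega_i=\begin{cases}\omega_i'&\text{if $\omega_i'$ is bad},\\ \widetilde\omega_i&\text{otherwise.}\end{cases}
\]
By (P4), the family $\omega$ has the law of the data. Let $\widehat Q$ be computed from $\omega$, and $\widetilde Q$ from $\widetilde\omega$.

Every $\widetilde\omega_i$ is good. Hence \eqref{eq:ref} holds if $C$ is large enough, by \eqref{eq:W2} and \eqref{eq:agg} in case (b), and by Proposition~\ref{prp:indep} in case (c).

Fix $\widetilde\omega$ and choose $x^1,\dots,x^4$ by Proposition~\ref{prp:four}. We have $\rho_i\le\one_{\{\omega_i'\text{ bad}\}}$, and $\omega'$ is independent of $\widetilde\omega$. So Lemma~\ref{lem:line} gives
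\[
\E\big(|\rho x^k|^2\mid\widetilde\omega\big)\le(\beta/N)^{16}.
\]
With $C\ge1$ we have $\eta\ge(\tau N)^{-1/2}$. Thus $\nu\ge1/(4\sqrt N)$ and $4\theta^{-2}\le2^{25}N^3$. Since $\beta/N\le1/4$, the conditional probability of failure is at most $2^{25}N^3(\beta/N)^{16}\le\beta$. Integrating over $\widetilde\omega$ completes the proof.
\end{proof}

\subsection{Optimality of the convergence rates}

Consider any rule, possibly randomized, that maps the data to a portfolio $\widehat\gamma\in\Gamma$. We call it \emph{$\varepsilon$-accurate} on a family of laws if, under each law of the family with $v(\varepsilon)<+\infty$,
\[
\PP\big(D(\widehat\gamma)\le b(\widehat\gamma)\ \text{ and }\ \ell(\widehat\gamma)\le v(\varepsilon)\big)>3/4 .
\]
The rule may depend on the family and on $\alpha,\Gamma,\ell,b$.

\begin{thm}\label{th:lower}
Let $\alpha\in[1/2,1)$ and $p>2$, $p\ne4$. There are an absolute constant $c>0$, and constants $c'>0$ and $N_0$ depending on $p$ and $\alpha$, with the following property. For $N\ge N_0$ and in each case below, there are a polytope $\Gamma$, a linear $\ell$, a constant $b$ and a finite family of centred laws on which no rule is $\varepsilon$-accurate.
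\begin{enumerate}
\item[(i)] The laws share one copula, (P1) to (P4) hold with $A_i=4$, and
\[
\varepsilon=c\,\tau^{-1/2}N^{-r/2}/\sqrt{\log N}.
\]
\item[(ii)] (P1) to (P5) hold with $\sigma_0^2=\alpha\tau$, and $\varepsilon=c'N^{-r}/\log N$.
\item[(iii)] The assumptions of (ii) hold with (P1) replaced by $\E X_i^2\le1$. Moreover $d\le N$ and $\varepsilon=c'$.
\item[(iv)] The laws share their margins, which are supported in $[-1,1]$. Their copulas differ, and each satisfies (P2) with $A_i=4$. The data are $N$ independent copies of the vector $X$. Moreover $d=800N+1$ and $\varepsilon=c'$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{app:lower}. The families, including the copula in (i), depend on $N$.

By (i), case (b) of Theorem~\ref{th:main} is optimal in both $N$ and $\tau$, up to logarithms. By (ii), case (c) is optimal in $N$, up to logarithms. By (iii) and (iv), a fixed accuracy requires $N$ of order at least $d$ if only second moments are bounded, or if the copula is unknown. Statement (iv) applies in particular to SAA with joint scenarios, whatever regularization is added. We do not claim optimality for case (a), or for the dependence on $\tau$ in case (c).

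\section{Examples}\label{sec:examples}

\subsection{Dependence settings}\label{sec:copulas}

\textbf{Independent groups.} Suppose that the lines form independent groups, with any dependence inside each group. By the Cauchy--Schwarz inequality, (P2) holds with $A_i$ equal to the size of the group containing $i$.

\textbf{Gaussian copula.} For a correlation matrix $R$, (P2) holds with $A_i=\lambda_{\max}(R)$; see \cite{GZ}. Indeed, expand each $g_i$ in orthonormal Hermite polynomials of the underlying Gaussian variable, and let $c_k\in\R^d$ collect the coefficients of degree $k$. The variance is $\sum_{k\ge1}c_k^TR^{\circ k}c_k$, where $R^{\circ k}$ is the entrywise power. Schur's inequality gives $\lambda_{\max}(R^{\circ k})\le\lambda_{\max}(R)$.

\textbf{Strong dependence.} For a Clayton copula, or any other, one may take $A_i=d$. If the exposures are positive and within a factor $B$ of each other, then $s(\gamma)\le B\sum_i\gamma_i$. The loading is then a fraction at most $B\eta$ of the total volume, whatever $d$ is.

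\subsection{Estimated expected results}\label{sec:means}

Suppose that $\mu$ is unknown in \eqref{eq:basic}. Let $\widehat\mu$ be the vector of sample means from a second, independent data set with $N$ observations per line. Then $\E|\widehat\mu-\mu|^2\le d/N$. Hence $|\widehat\mu-\mu|\le\eta':=\sqrt{d/(\beta N)}$ with probability at least $1-\beta$. Conditionally on $\widehat\mu$, apply Theorem~\ref{th:main} with
\[
\ell(\gamma)=-\widehat\mu^T\gamma+\eta'|\gamma|,\qquad b=K-\ell .
\]
With probability at least $1-2\beta$, every solution satisfies $C_\alpha(\widehat\gamma)\le K$. On the same event,
\[
\mu^T\widehat\gamma\ge\mu^T\gamma-2\eta'|\gamma|\quad\text{for all }\gamma\in\Gamma\text{ with }C_\alpha(\gamma)+2\eta s(\gamma)+2\eta'|\gamma|\le K .
\]
The extra term depends on $d$ when compared with $|\gamma|$. For positive exposures within a factor $B$ of each other, $\eta'|\gamma|$ is a fraction at most $B/\sqrt{\beta N}$ of the total volume.

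\subsection{The role of the loading}

Lowering the capital limit cannot replace the loading. Let the $X_i$ be independent symmetric signs, let $\alpha>3/4$, and let $\Gamma$ be the unit simplex. Take $b=K\in(0,1/4]$, $\eta=0$ and
\[
\ell(\gamma)=-\gamma_1+t\sum_{j\ge2}j\gamma_j .
\]
For given $N$ and $d$, problem \eqref{eq:SAA} is one of finitely many linear programs. So for small $t>0$ its solution first maximizes $\gamma_1$ and then minimizes $\sum_{j\ge2}j\gamma_j$.

Suppose that the observed frequency of losses on line $1$ lies in $[1/4,3/4]$, and that some other line has a constant sample. This has probability close to $1$ if $N$ is large and $d$ is much larger than $2^N$. The largest value $y$ of $\widehat Q_1$ is at least $1/2$ and has mass greater than $\tau$. Hence $\widehat D(\gamma)\ge y\gamma_1$, with equality exactly when all other exposure is on lines with constant samples.

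The solution therefore has $\widehat\gamma_1=K/y\le1/2$ and puts the rest on the first such line. Its true capital requirement is at least $1/2$, however small $K$ is.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

In this proof, constants depend only on $p$. Since $\|\widehat Q_i\|\le2$ and $\|Q_i\|\le1$, we always have $\FM(\widehat Q_i,Q_i)\le6$. We may therefore assume that $\delta$ is smaller than a suitable constant.

Let $F$ be the distribution function of $-X_i$. Its empirical version can be written $G_N\circ F$, where $G_N$ is the empirical distribution function of $N$ independent uniform variables. Put $\lambda=18\log(N/\beta)=18N\delta$. By Bernstein's inequality, outside an event of probability at most $2(N+1)e^{-\lambda}\le(\beta/N)^{16}$,
\[
|G_N(u)-u|\le\sqrt{2u(1-u)\lambda/N}+\lambda/N\qquad\text{for }u=0,\tfrac1N,\dots,1 .
\]
Monotonicity and $1/N\le\delta$ then give
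\[
|G_N(u)-u|\le C\big(\sqrt{\delta\min\{u,1-u\}}+\delta\big)\qquad\text{for all }u\in[0,1].
\]
By (P1), both tails of $F$ are bounded by $\min\{1,|x|^{-p}\}$. The distance $\FM$ between the clipped empirical law and the law of $-X_i$ is thus at most
\begin{multline*}
C\int_0^T(1+x)\big(\sqrt\delta\min\{1,x^{-p/2}\}+\delta\big)\,dx+2\int_T^\infty(1+x)x^{-p}\,dx\\
\le C\big(\sqrt\delta\max\{1,T^{2-p/2}\}+\delta T^2+T^{2-p}\big)\le C\delta^r .
\end{multline*}
Here we used $p\ne4$.

Translate both laws by $\mu_i$. Since $|\mu_i|\le1$, this multiplies their distance by at most $2$. Call the new distance $e$. The translated empirical law has mean at most $e$ in absolute value, and first absolute moment at most $1+e$. Centring it moves it by at most $e(2+2e)$ in the distance $\FM$. So the centred empirical law is within $C\delta^r$ of the law of $Y_i$. For small $\delta$, \eqref{eq:W2} shows that its quantile function has norm at most $2$, and it is not replaced by $0$. \qed

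\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We describe centred losses $Y_i$ and set $X_i=-Y_i$. Throughout, $N$ is large in terms of $p$ and $\alpha$.

\textbf{A common construction.} Let $n\ge1$, $\kappa>0$ and $L\ge8$ satisfy $n\kappa^2\le1/L$. There are $2n+1$ lines: a line $0$ and pairs $(j,0),(j,1)$ for $1\le j\le n$. Put $E=\{U_0>\alpha\}$, $Y_0=\one_E-\tau$ and
\[
\Gamma=\{\gamma\ge0:\ \gamma_0=1,\ \gamma_{j,0}+\gamma_{j,1}=\kappa\text{ for all }j\}.
\]
The laws are indexed by $\xi\in\{0,1\}^n$. Line $(j,\xi_j)$ is called \emph{dangerous} and its partner \emph{safe}. All safe lines have the same quantile function $q$, with $|q|\le1$. The share of exposure on dangerous lines is $\chi(\gamma)=(n\kappa)^{-1}\sum_j\gamma_{j,\xi_j}$.

Given $U_0$, the other $U_i$ are independent with densities $1+Y_0\psi_i(u)$, where
\[
\int_0^1\psi_i=0,\qquad|\psi_i|\le1,\qquad\tau\sum_i\|\psi_i\|^2\le1 .
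\]
All safe lines have the same $\psi_i$. Since $\E Y_0=0$, this defines a copula. Conditioning on $U_0$ gives, for centred $g_i$,
\[
\Var\Big(\sum_{i\ne0}g_i(U_i)\Big)\le\sum_{i\ne0}\|g_i\|^2+\tau\Big(\sum_{i\ne0}\int_0^1g_i\psi_i\Big)^2\le2\sum_{i\ne0}\|g_i\|^2 .
\]
So (P2) holds with $A_i=4$, and with $A_i=1$ if all $\psi_i$ vanish. In either case $s\le3$ on $\Gamma$.

Let $\gamma^\xi$ be the portfolio with $\chi=0$. Write its loss as $S=Y_0+W$, and set $D_0=\E(S\mid E)$. This number does not depend on $\xi$. In each application we will have $|\E(W\mid U_0)|\le1/4$. Hoeffding's inequality then gives $\PP(|W|>y)\le2e^{-L(y-1/4)^2/2}$ for $y\ge1/4$. Take $\zeta=1/2-\tau$ in \eqref{eq:cvar}. Since $S-\zeta$ equals $W+1/2$ on $E$ and $W-1/2$ off $E$,
\begin{equation}\label{eq:safe}
D(\gamma^\xi)\le D_0+\tau^{-1}\E(|W|-1/2)^+\le D_0+\tau^{-1}e^{-L/32}.
\end{equation}

We will verify two properties.
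\begin{itemize}
\item[(A)] Changing one coordinate of $\xi$ changes the law of the data by at most $1/5$ in total variation.
\item[(B)] For some $\Delta\ge4\tau^{-1}e^{-L/32}$, every $\gamma\in\Gamma$ with $\chi(\gamma)\ge1/5$ has $D(\gamma)\ge D_0+\Delta$.
\end{itemize}
Given these, take $\ell=0$ and $b=D_0+\Delta/2$. By \eqref{eq:safe}, $v(\Delta/12)=0$ for every $\xi$. Now let $\xi$ be uniform, as in Assouad's method \cite{Tsybakov}. By (A), any rule has $\E\,\widehat\gamma_{j,\xi_j}\ge\kappa(1-1/5)/2$ for each $j$. Thus $\E\chi(\widehat\gamma)\ge2/5$, and so $\PP(\chi(\widehat\gamma)\ge1/5)\ge1/4$. By (B), for some $\xi$ the rule violates the constraint with probability at least $1/4$. Hence no rule is $\varepsilon$-accurate for any $\varepsilon\le\Delta/12$.

\textbf{Two pairs of margins.} For an interval $I\subset(1/2,1)$ of length $t$, let $\psi=\one_I-\one_{1-I}$. Dangerous lines will have quantile function $q+H\psi$, with one of the following choices.
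\begin{itemize}
\item \emph{Tail pair.} The safe law is uniform on $\{-1/2,1/2\}$. Take $t=1/(20N)$, $I=(1-t,1)$, $J=(4t)^{-1/p}$ and $H=J-1/2$.
\item \emph{Central pair.} The safe law has masses $1/4,1/2,1/4$ at $-1,0,1$. Take $t=1/(30\sqrt N)$, $I=(3/4-t,3/4)$ and $H=1$.
\end{itemize}
All these laws are symmetric and have $p$-th absolute moment at most $1$. The total variation distance between a safe and a dangerous $N$-sample is at most $2Nt=1/10$ for the tail pair. For the central pair, the $\chi^2$ divergence of one observation is $16t^2$, and Pinsker's inequality gives the bound $\sqrt{8N}\,t\le1/10$. So (A) holds under (P4).

\textbf{Case (i).} Use the tail pair if $p<4$ and the central pair if $p>4$. Take $\psi_i=\psi$ for all $i\ne0$, and
\[
n=\lfloor1/(4\tau t)\rfloor,\qquad L=32\log N,\qquad\kappa=(nL)^{-1/2}.
\]
The copula does not depend on $\xi$. We have $\tau\sum_i\|\psi_i\|^2=4\tau nt\le1$ and $|\E(W\mid U_0)|\le2n\kappa t\le1/4$. Taking $Z=\one_E/\tau$ in \eqref{eq:cvar} gives
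\[
D(\gamma)\ge D_0+2\alpha n\kappa tH\,\chi(\gamma).
\]
Put $\Delta=2\alpha n\kappa tH/5$. Up to an absolute constant, $\Delta$ is at least $H\sqrt{t/(\tau L)}$, and $H\sqrt t$ is of order $N^{-r/2}$. Since $e^{-L/32}=1/N$, property (B) holds and (i) follows.

\textbf{Case (ii) for $p<4$, and case (iii).} Use the tail pair, with $p=2$ in case (iii), and take all $\psi_i=0$. The lines are independent, their variances are at least $\alpha\tau$, and $D_0=\alpha$. Let $L\ge\max\{8,1/\tau\}$ be chosen below, and put
\[
\kappa=20/J,\qquad n=\lfloor J^2/(400L)\rfloor .
\]
As $tJ^2\le1/4$, we have $nt\le1/(1600L)$.

Suppose that $\chi(\gamma)\ge1/5$. Then at least $n/10$ dangerous lines have exposure at least $\kappa/10$. Let $G$ be the event that one of these lines has loss $J$. Its probability $g$ satisfies $nt/20\le g\le nt\le\tau$.

Write $V=\sum_{i\ne0}\gamma_iY_i$, and condition on the first of these lines whose loss is $J$. That line contributes at least $2$ to $V$. Each earlier one has conditional mean $-tJ/(1-t)$, and all other lines remain centred. Hence
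\[
\E(V\mid G)\ge2-40nt\ge3/2 .
\]
Take $Z=\tau^{-1}(\one_G+\lambda\one_{E\setminus G})$, where $\lambda=(\tau-g)/(\tau(1-g))\in[0,1]$. Then $Z\in\mathcal Z$, and independence gives
\[
\E(ZY_0)=\alpha-\frac{\alpha g}{\tau},\qquad\E(ZV)=\frac{1-\lambda\tau}{\tau}\,\E(V\one_G)\ge\frac{3\alpha g}{2\tau}.
\]
Therefore $D(\gamma)\ge D_0+\Delta$ with $\Delta=\alpha nt/(40\tau)$. This is of order $N^{2/p-1}/(\tau L)$.

For $2<p<4$, take $L=32\log N$. Then (B) holds and (ii) follows. For $p=2$, (B) holds with $L$ a large constant depending on $\alpha$. In that case $\Delta$ is bounded below and $d=2n+1\le N$, which proves (iii).

\textbf{Case (ii) for $p>4$.} One line suffices. Take $\Gamma=[0,1]$, $\ell(\gamma)=-\gamma$ and $b=1/2$. Under the first law, the loss equals $1$ and $-1$ with probability $\tau/2$ each, and is $0$ otherwise. Under the second law, these two probabilities are $\tau/2+t$. Choose $t=c_\alpha/\sqrt N$ so that the two $N$-samples are within $1/10$ in total variation.

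The values of $D(1)$ are $1/2$ and $1/2+t/\tau$. Success requires $\widehat\gamma\ge1/(1+2\varepsilon)$ under the first law and $\widehat\gamma\le1/(1+2t/\tau)$ under the second. These events are disjoint for $\varepsilon<t/\tau$, so they cannot both have probability above $3/4$ under their respective laws.

\textbf{Case (iv).} Return to the common construction. Give every line $i\ne0$ the quantile function $q(u)=\operatorname{sign}(2u-1)$. Take $\psi_i=0$ on safe lines and $\psi_i=tq$ on dangerous lines, with
\[
t=1/(20\sqrt N),\qquad n=400N,\qquad\kappa=(nL)^{-1/2}.
\]
Then $\sum_i\|\psi_i\|^2=1$ and $\E(W\mid U_0)=0$. Making one safe line dangerous changes the joint law of one observation by a $\chi^2$ divergence of at most $t^2$. Pinsker's inequality and the triangle inequality give (A). With $Z=\one_E/\tau$ we get
\[
D(\gamma)\ge D_0+\alpha n\kappa t\,\chi(\gamma)=D_0+\alpha L^{-1/2}\chi(\gamma).
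\]
So (B) holds with $\Delta=\alpha/(5\sqrt L)$ when $L$ is a large constant depending on $\alpha$. \qed

\end{document}
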